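# Stateless Range Summation of Non-Gaussian Stable Random Variables Needs Polynomially Many Probes in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sketches for wavelets and histograms need sums of a random array over boxes. We study stateless generators, which answer each query from a read-only table of independent random bits. For independent Gaussian entries, polylogarithmic generators are known in every fixed dimension. We prove that none exists for the Cauchy law, or any other non-Gaussian stable law, in dimension $d\ge3$. On an array of side $N$, some query must read $\Omega(N^{1/2-1/d}/\log^2N)$ bits, and also $N^{\Omega(d)}$ bits. This holds even if each answer need only be correct to $\epsilon$ times its natural scale with probability $1-\epsilon$, for $\epsilon=c/\log^2N$. At that accuracy, symmetric stable laws have polylogarithmic generators in two dimensions. More generally, if a fixed law admits generators with $N^{o(1)}$ probes and additive error 1 in dimension $d\ge3$, then its moments of order below $4d/(d+2)$ are finite. In particular, its variance is finite. The proofs rest on a new inequality for decision trees.

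**Index Terms**—Data streams, range-summable random variables, stable distributions, decision trees, sampling lower bounds.

## 1 Introduction

A linear sketch summarizes a large signal by its inner products with a few random arrays. The arrays are too large to store, so their entries are recomputed on demand from a hash function. Often the entries alone are not enough, and one needs their sums over large ranges.

Consider an operator who records traffic by source address, destination address, and time. An analyst proposes a histogram, or a short Haar expansion, and asks how far it is from the traffic. The distance can be estimated by subtracting the sketch of the proposal from the sketch of the stream. The proposal is a combination of a few boxes, so sketching it means summing the random array over each box. A single box may contain most of the domain.

Gilbert, Kotidis, Muthukrishnan, and Strauss [8] met this problem when estimating wavelet coefficients in one pass. They solved it for one-dimensional signals with a generator based on Reed-Muller codes, and left general multidimensional queries aside. Their error measure was $L_2$. For $L_1$ the standard sketch uses Cauchy entries, and for $L_p$ it uses $p$-stable entries [11]. Cauchy variables can be summed quickly in one dimension [7], [13]. Gaussian variables can be summed quickly in every fixed dimension [14]. The multidimensional problem for the remaining stable laws was left open in [14].

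We settle this problem negatively for stateless generators in all dimensions $d\ge3$. Our results are the following.

- Every non-Gaussian stable law requires polynomially many probes per query when $d\ge3$, even at inverse-polylogarithmic accuracy (Theorem 2).
- At the same accuracy, symmetric stable laws need only polylogarithmic time when $d\le2$ (Theorem 1). Three is therefore the exact dimension at which the problem becomes hard.
- The obstruction is not peculiar to stable laws. Every fixed law of infinite variance, and some of finite variance, requires polynomially many probes for infinitely many $N$ when $d\ge3$ (Theorem 3).

The lower bounds are unconditional. They allow unlimited computation and a table of any size.

Section 2 reviews earlier work. Section 3 defines the model, and Section 4 collects background. Section 5 gives the planar generator and states the lower bounds, which Section 6 proves. Section 7 concludes.

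## 2 Related Work

Range-summable random variables were introduced by Feigenbaum, Kannan, Strauss, and Viswanathan [6]. Constructions from codes [4], [6], [8] produce signs of limited independence. A second approach samples the total and splits it recursively along a binary tree. It appears in [7] for Gaussian and Cauchy entries and in the work of Goldreich, Goldwasser, and Nussboim [9] for bits. Meng, Wang, Xu, and Ogihara developed it in detail [13].

The closest work is [14], by the same four authors. It formulates the $d$-dimensional problem and presents solutions for Gaussian and Poisson entries. It also gives evidence that its particular method, a product of binary trees, does not extend to other laws. Our bounds apply to every stateless method. We use the Poisson case only in the plane, and we include a proof of it.

Frequency moments can be estimated under rectangle updates without stable variables [16]. Our results do not restrict such algorithms.

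A stateless generator is a cell-probe sampler in the sense of Viola [17]. Nearly logarithmic lower bounds are known for sampling prefix sums of bits [18], and $(\log N)^{\Omega(1)}$ bounds for sampling permutations [1]. Polynomial bounds follow for good codes from the sensitivity method of Lovett and Viola [12]. That method needs distinct outputs to differ in many answers. In our setting, inserting or deleting a large entry changes only $O(\log N)$ of the queries that we use, so a different argument is needed.

We borrow two ideas. The overlap of two decision trees, measured through their probabilities of reading each bit, appears in Benjamini, Schramm, and Wilson [3]. Repeatedly learning the bits that are likely to be read is the heavy-query technique of Impagliazzo and Rudich [10] and of Barak and Mahmoody [2]. The new ingredient is Lemma 4, an inequality for three or more trees.

## 3 Generators and Range Queries

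### 3.1 The Generator Model

Fix the dimension $d$, and let $N$ be a power of two. The *cells* are the points of $\{0,\ldots,N-1\}^d$. A *box* $B$ is a product of intervals, and $|B|$ is its number of cells. For an array $X$, write $X(B)=\sum_{x\in B}X_x$. Throughout, $X$ has independent entries with a common law. Logarithms are to base two.

A *stateless generator* is a deterministic procedure with access to a table $\omega$ of independent fair bits. Given $B$, it adaptively reads at most $t\ge1$ bits of $\omega$ and returns a number $\hat X(B)$. We call $t$ its number of *probes*. Reading a $w$-bit word counts as $w$ probes. Nothing is retained between queries.

The table models an ideal hash function together with any random seeds. This model includes the constructions of [7], [9], [13], [14], when they are run with ideal randomness and finite precision. Statelessness is what allows different sites to sketch against the same array.

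### 3.2 Notions of Accuracy

A finite table cannot produce continuous variables exactly. We therefore compare $\hat X$ with $X$ under a *coupling*, that is, a joint distribution of $\omega$ and $X$ with the correct marginals.

A generator is *faithful* if, under some coupling, with probability at least $1/2$ every box satisfies $|\hat X(B)-X(B)|\le1$.

For a $p$-stable law, the natural scale of $X(B)$ is $|B|^{1/p}$. A generator is *$\epsilon$-accurate* if there is one coupling under which, for each box $B$,
$$\Pr\big[\,|\hat X(B)-X(B)|>\epsilon|B|^{1/p}\,\big]\le\epsilon .$$

Neither definition requires the answers to be additive.

## 4 Background on Stable Laws and Decision Trees

### 4.1 Stable Laws

We use two standard facts [15]. First, a nondegenerate $p$-stable variable with $0<p<2$ has $\Pr[|X_x|>u]\sim cu^{-p}$ for some $c>0$. Second, a symmetric one is the sum of the points, called *jumps*, of a Poisson process of intensity proportional to $|y|^{-1-p}\,dy$. The sum is taken in order of decreasing magnitude. The Cauchy law is the symmetric case $p=1$.

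For an arbitrary law and $U>0$, define
$$G(U)=\Pr[|X_x|>U],\qquad Q(U)=\mathbb E\min(1,X_x^2/U^2)=\frac{2}{U^2}\int_0^U vG(v)\,dv .$$
Then $G\le Q$, and $Q(U)\to0$ as $U\to\infty$. For a non-Gaussian $p$-stable law, both are $\Theta(U^{-p})$.

### 4.2 Sums of Random Bits

We use the following form of the one-dimensional construction [9], [13]. For any $M$ and $\xi>0$, there is a stateless generator, with running time polylogarithmic in $M/\xi$, that returns the exact prefix sums of an $M$-bit string. The law of the string is within total variation distance $\xi$ of uniform. The generator draws a binomial total and splits it hypergeometrically down a binary tree.

### 4.3 Decision Trees

We assume that a decision tree never reads a bit twice. We identify a node $P$ with the partial assignment read on the way to it. Thus $\Pr(P)=2^{-|P|}$. Two partial assignments are *disjoint* if their domains are. Two nodes of one tree, neither an ancestor of the other, are mutually exclusive events.

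Let $\pi_T(j)$ be the probability that the tree $T$ reads bit $j$. The *overlap* of $T$ and $T'$ is
$$\sum_j\pi_T(j)\,\pi_{T'}(j).$$

## 5 The Role of the Dimension

We begin with the positive result. The idea is to round the jumps to a few sizes and count the jumps of each size.

**Theorem 1.** *Fix $d\ge2$ and a symmetric $p$-stable law with $0<p<2$. For $0<\epsilon<1/2$, there is a stateless generator with query time $N^{d-2}(\epsilon^{-1}\log N)^{O(1)}$ whose answers are the exact box sums of an array $\hat X$. Under one coupling, every fixed real array $a$ satisfies*
$$\Pr\big[\,|\langle a,\hat X-X\rangle|>\epsilon\|a\|_p\,\big]\le\epsilon .$$
*In particular, the generator is $\epsilon$-accurate.*

**Proof.** We first generate a planar array of independent Poisson variables of rate $\lambda$. The construction is Chazelle's range-counting structure [5], filled with random bits.

Take a power of two $N'\gg N$, and an integer $M$ within 1 of $\lambda N'N$. We place $M$ independent uniform points in $[0,N')\times[0,N)$. By the Poisson approximation to the binomial, the counts in $[0,N)^2$ are within total variation distance $O((1+\lambda N^2)N/N')$ of the desired law.

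Give each node of the binary tree on each axis its own string of $M$ fair bits, generated as in Section 4.2.

- On the first axis, a node holding $k$ points sends to its left child as many points as there are zeros among its first $k$ bits. One walk down this tree gives the number of points whose first coordinate is below $x_1$.
- On the second axis, list the points in order of first coordinate. A node sends its $j$th point left or right according to its $j$th bit. This gives independent uniform second coordinates.

At every node of the second tree, the points with first coordinate below $x_1$ form an initial segment. One prefix sum gives the lengths of the corresponding segments at its children. Walking toward $x_2$ and adding the lengths at the left siblings gives the count in $[0,x_1)\times[0,x_2)$. Four such counts give any box. The time needed for total variation error $\xi$ is polylogarithmic in $(1+\lambda)N/\xi$.

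Now let $\eta$ be a small power of two. Discard the jumps of $X$ whose magnitude is outside $[\eta,(N^d/\eta)^{1/p}]$. Round the others toward zero to floating-point numbers with relative error at most $\eta$. This leaves $O(\eta^{-1}\log(N/\eta))$ possible values. Their numbers of occurrences in the cells are independent Poisson variables with rates $O(\eta^{-p})$. Generate these counts separately for each value and each of the $N^{d-2}$ planar slices, with total variation error $\eta$ overall. Their weighted sum is $\hat X$.

Suppose $\|a\|_p=1$, so that $\|a\|_2\le1$, and let $R\ge1$. Except with probability $O(\eta+R^{-p})$, the simulation agrees with the true counts, no large jump is discarded, and every jump $y$ in every cell $x$ has $|a_xy|\le R$. Consider the jumps that satisfy the last two conditions. Their contribution to $\langle a,\hat X-X\rangle$ has mean zero by symmetry, and variance
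$$O(\eta^2R^{2-p}+\eta^{2-p}).$$
Take $R=(C/\epsilon)^{1/p}$ for a large constant $C$, and then take $\eta=\epsilon^{O(1)}$ sufficiently small. Chebyshev's inequality completes the proof. □

For $d=2$, and hence for $d=1$, the time is polylogarithmic at any inverse-polylogarithmic accuracy. For $d\ge3$, the generator visits the slices one at a time. Our main theorem shows that a polynomial cost cannot be avoided.

**Theorem 2.** *Fix $d\ge3$ and a nondegenerate $p$-stable law with $0<p<2$. There is $c>0$ such that, for all large $N$, every stateless generator that is faithful or $(c/\log^2N)$-accurate has*
$$t\ \ge\ \frac{c}{\log^2N}\ \max_{3\le r\le d}N^{\lfloor d/r\rfloor(1/2-1/r)} .$$

Taking $r=d$ gives the exponent $1/2-1/d$, and taking $r=3$ gives $\lfloor d/3\rfloor/6$. For symmetric laws at accuracy $1/\log^3N$, the optimal cost is therefore polylogarithmic when $d\le2$ and $N^{\Theta(d)}$ when $d\ge3$.

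The next theorem assumes neither symmetry nor regularity of the tail.

**Theorem 3.** *Fix $d\ge3$ and a law with $\mathbb E|X_x|^q=\infty$ for some $0<q<4d/(d+2)$. There is $c>0$ such that, for infinitely many $N$, every faithful stateless generator has $t\ge N^c$.*

Since $4d/(d+2)\ge12/5$, a law with faithful subpolynomial generators in three dimensions must have finite variance.

## 6 Our Lower Bound

### 6.1 Overall Description

Under a heavy-tailed law, an axis-parallel line often contains one entry that dominates its sum. We call such an entry an outlier. A few box queries locate it. An outlier can thus be found from each of the lines through it, by searches that start with different information.

These searches must coordinate through the table. Two searches can do so cheaply, as they do in Theorem 1. We show that three or more can agree on an unlikely answer only if some two of them have a much larger overlap.

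On the other hand, we can make most overlaps small by revealing the bits that many lines read. If $t$ is small, we reveal far fewer bits than there are outliers. Yet the revealed bits then confine most of the outliers that are found to a small set of cells. This is impossible, because the outliers are placed independently.

### 6.2 Details of Our Approach

#### 6.2.1 An Inequality for Decision Trees

**Lemma 4.** *Let $T_1,\ldots,T_r$ be decision trees on the same independent fair bits. Suppose that each accepts with probability at most $\beta$, and that every two have overlap at most $\beta$. Then*
$$\Pr[\text{all } r \text{ trees accept}]\le2\,(8r^5\beta)^{r/2}.$$

**Proof.** Let $F$ be the event that all trees accept, and let $\theta=\Pr(F)$. For a partial assignment $\sigma$, write $f(\sigma)=\Pr(F\mid\sigma)$. Revealing one more bit at most doubles $f$.

We may assume $\theta>0$ and $2r^3\beta<1$. Put
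$$s=\frac{\theta}{2r^3\beta},\qquad u=\sqrt{\theta s},$$
so that $\theta<u<s$.

*Discarding exceptional inputs.* An *anchor* is a partial assignment of one of two kinds:

1. an accepting leaf of one tree;
2. the union of two disjoint nodes, from different trees, that are about to read the same bit.

The probabilities of the anchors of the first kind sum to at most $r\beta$. The probability of an anchor of the second kind is the product of the probabilities of its two nodes. For a given pair of trees, these products sum to at most the overlap. Hence the probabilities of all anchors sum to at most $r^2\beta$.

Call $\omega\in F$ *regular* if
$$f(\sigma\cup P)\ge s\tag{1}$$
for every anchor $\sigma$ consistent with $\omega$ and every node $P$ on the path of $\omega$ in any of the trees.

Fix an anchor $\sigma$ and a tree. The topmost nodes $P$ that are consistent with $\sigma$ and violate (1) are mutually exclusive. The inputs in $F$ that extend $\sigma$ and reach one of these nodes have probability
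$$\sum_P\Pr(\sigma\cup P)f(\sigma\cup P)\le s\Pr(\sigma).$$
Summing over anchors and trees gives at most $r^3\beta s=\theta/2$. The regular inputs therefore have probability at least $\theta/2$.

*Stopping the trees before they meet.* For a regular $\omega$, choose nodes $P_1,\ldots,P_r$ in turn. To choose $P_i$, follow $\omega$ down $T_i$ and stop at the first node $P$ for which
$$f(P)\ge u\qquad\text{or}\qquad f(P\cup P_k)\ge s\ \text{ for some }k<i.\tag{2}$$

We claim that the walk stops, and that it does so before reading a bit of any earlier $P_k$. Suppose the current node $P$ is disjoint from all the earlier nodes.

- If $P$ is a leaf, it is accepting and so is an anchor. Applying (1) to this anchor and a root gives $f(P)\ge s>u$.
- If $P$ is about to read a bit of $P_k$, let $P'$ be the ancestor of $P_k$ that is about to read that bit. Then $P\cup P'$ is an anchor. Applying (1) to this anchor and $P_k$ gives $f(P\cup P_k)\ge s$.

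In either case (2) holds, which proves the claim. Thus $P_1,\ldots,P_r$ are pairwise disjoint. Moreover $f(P_i)<2u$, because either $P_i$ is the root or its parent has $f<u$.

*Counting the outcomes.* Fix $P_1,\ldots,P_{i-1}$. The possible values of $P_i$ are mutually exclusive. Those that satisfy the first condition in (2) obey
$$u\sum_P\Pr(P)\le\sum_P\Pr(P)f(P)\le\theta .$$
Those that satisfy the second condition for a given $k$ are disjoint from $P_k$, so they obey
$$s\sum_P\Pr(P)\le\sum_P\Pr(P)f(P\cup P_k)\le f(P_k)<2u .$$
The possible values of $P_i$ therefore have total probability at most
$$\frac\theta u+\frac{2(r-1)u}{s}\le2r\sqrt{\theta/s}=\sqrt{8r^5\beta}.$$

By disjointness, the probability that an input extends $P_1\cup\cdots\cup P_r$ is $\prod_i\Pr(P_i)$. Summing over $P_r$, then $P_{r-1}$, and so on, shows that the regular inputs have probability at most $(8r^5\beta)^{r/2}$. Hence $\theta/2\le(8r^5\beta)^{r/2}$. □

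The exponent $r/2$ is optimal for each fixed $r\ge3$. Take $r$ groups of $m$ bits, and let each tree test whether all the bits are 1, stopping at the first 0. Tree $i$ reads group $i$ forward. It then reads the other groups backward, in rotation. The overlaps are $O(2^{-2m})$, and all the trees accept with probability $2^{-rm}$.

#### 6.2.2 Searches Along Lines

Consider the grid $[0,L)^r$. It has $rL^{r-1}$ axis-parallel lines, and $r$ of them pass through each cell.

**Lemma 5.** *Suppose that each line has a decision tree of depth at most $h$, with $h\ge1$, that names a cell on that line. Let $Z$ be the set of cells named by all $r$ of their lines. For every $K\ge1$, there is a decision tree of expected depth at most $rL^{r-1}h/K$ that outputs a set $C$ of at most $L^r/20$ cells, such that*
$$\mathbb E|Z\setminus C|\le2L^r\left(\frac{320\,r^6hK}{L}\right)^{r/2}.$$

**Proof.** Let $n_j(\omega)$ be the number of lines whose trees read bit $j$. Then $\sum_jn_j\le rL^{r-1}h$ for every $\omega$.

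The new tree maintains the partial assignment $\rho$ that it has read. While some unread bit $j$ has $\mathbb E[n_j\mid\rho]\ge K$, it reads the first such bit. Each step adds at least $K$, in conditional expectation, to the sum of $n_j$ over the chosen bits. The expected number of steps is therefore at most $rL^{r-1}h/K$.

Fix the final $\rho$, and restrict the trees of the lines by it. The remaining bits are independent and fair. Write $\pi_\ell(j)$ for the reading probabilities of the restricted tree of line $\ell$. Then $\sum_\ell\pi_\ell(j)<K$ for every $j$.

For a cell $x$, let $\beta_x$ be the sum of the $r$ probabilities that its lines name $x$ and the $\binom r2$ overlaps between their trees. Each line names one cell, and two distinct lines share at most one cell. Hence
$$\sum_x\beta_x\le rL^{r-1}+\frac12\sum_j\Big(\sum_\ell\pi_\ell(j)\Big)^2\le2rL^{r-1}hK .$$

Output $C=\{x:\beta_x>40rhK/L\}$, which has at most $L^r/20$ cells. For each $x\notin C$, apply Lemma 4 to the trees of the lines through $x$, where accepting means naming $x$. Sum over $x$ and average over $\rho$. □

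#### 6.2.3 Locating Outliers with Box Sums

Let $L=2^n$ with $n\ge1$. A *test box* in $[0,L)^r$ is a product of dyadic intervals with the following side lengths, for some direction $i$ and some $1\le k\le n$:

- $L/2^k$ in direction $i$;
- $2^k$ in direction $i+1$, taken cyclically;
- 1 in all other directions.

Each pair $(i,k)$ gives a tiling by $L^{r-1}$ boxes of $L$ cells each. The *sibling* of a box in this tiling is obtained by replacing its $i$th interval with the other half of that interval's dyadic parent.

All our lower bounds follow from the next statement.

**Theorem 6.** *For each $r\ge3$ there is $c_r>0$ with the following property. Let $X$ have independent, identically distributed entries on $[0,L)^r$. Let $U>0$ satisfy $rnL\,Q(U)\le10^{-4}$, and put $\delta=LG(U)$. Suppose that a stateless generator is coupled with $X$, and that there is an event $\mathcal E$ of probability at least $1/2$ such that every test box $B$ satisfies*
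$$\Pr\big[\,\mathcal E\text{ and }|\hat X(B)-X(B)|>U/5\,\big]\le\frac{\delta}{100rn}.\tag{3}$$
*Then*
$$t\ \ge\ \frac{c_r}{n}\,\delta^{1/2+1/r}L^{1/2-1/r}.$$

**Proof.** Let $S=\{x:|X_x|>U\}$ be the set of outliers. It contains each cell independently with probability $\delta/L$, so its expected size is $\mu=\delta L^{r-1}$. Note that $rn\delta\le10^{-4}$.

If $\mu<100$, then $\delta^{1/2+1/r}L^{1/2-1/r}\le\sqrt{\delta L}\le10$, and the bound follows from $t\ge1$. We therefore assume $\mu\ge100$.

Put $m=\mathbb E[X_x\mathbf 1\{|X_x|\le U\}]$. By the Cauchy-Schwarz inequality, $|m|\le U\sqrt{Q(U)}\le U/100$.

*The search.* A line in direction $i$ maintains a dyadic interval $I$ in that direction, initially $[0,L)$. In round $k=1,\ldots,n$, it queries the two boxes of tiling $(i,k)$ that meet the line in the two halves of $I$. These boxes are siblings. It keeps the half whose answer is farther from $Lm$, breaking ties to the left. After $n$ rounds it names the remaining cell. This is a decision tree of depth at most $h=2nt$. Define $Z$ as in Lemma 5.

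*Many outliers are found.* Associate with a cell $x$ its box and that box's sibling in each of the $rn$ tilings. Call such a box $B$ *noisy for $x$* if
$$\Big|\sum_{y\in B\setminus\{x\}}(X_y-m)\Big|>U/5 .$$
Call it *wrong* if $|\hat X(B)-X(B)|>U/5$.

Suppose $x\in S$ and none of its $2rn$ boxes is noisy or wrong. The answer for each box containing $x$ then differs from $Lm$ by more than $0.59U$. The answer for each sibling differs from $Lm$ by at most $0.4U$. All $r$ searches thus end at $x$, and $x\in Z$.

We bound the two kinds of loss. By truncation at $U$ and Chebyshev's inequality, a box is noisy for $x$ with probability at most
$$LG(U)+25L\,\mathbb E[X_x^2\mathbf 1\{|X_x|\le U\}]/U^2\le25LQ(U).$$
This event is independent of $X_x$. The expected number of outliers with a noisy box is therefore at most $50rnLQ(U)\mu\le0.005\mu$.

A wrong box affects only the outliers in itself and in its sibling. If $Y$ is the number of outliers in a test box and $W$ is any event, then
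$$\mathbb E[Y\mathbf 1_W]\le\Pr(W)+\mathbb E\binom Y2\le\Pr(W)+\delta^2/2 .$$
By (3), the expected number of outliers with a wrong box, counted on $\mathcal E$, is at most
$$2rnL^{r-1}\left(\frac{\delta}{100rn}+\frac{\delta^2}2\right)\le0.021\mu .$$

Finally, $|S|$ has variance at most $\mu$, so $\mathbb E[|S|\mathbf 1_{\mathcal E}]\ge\mu/2-\sqrt\mu\ge0.4\mu$. Subtracting the two losses gives
$$\mathbb E|S\cap Z|\ge\mu/3 .\tag{4}$$

*Few outliers can be predicted.* Apply Lemma 5 with $K=10rh/\delta$. Let $\rho$ be the leaf that is reached, and let $C_\rho$ be its output. Then $\mathbb E|\rho|\le\mu/10$. For each fixed leaf $\sigma$,
$$\mathbb E\,2^{|S\cap C_\sigma|}\le(1+\delta/L)^{L^r/20}\le e^{\mu/20}.$$
The leaves satisfy $\sum_\sigma2^{-|\sigma|}=1$. Whatever the coupling, it follows that
$$\mathbb E\,2^{|S\cap C_\rho|-|\rho|}\le\sum_\sigma2^{-|\sigma|}\,\mathbb E\,2^{|S\cap C_\sigma|}\le e^{\mu/20}.$$
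Jensen's inequality now gives
$$\mathbb E|S\cap C_\rho|\le\frac{\mu}{10}+\frac{\mu\log e}{20}<0.18\mu .\tag{5}$$

By (4) and (5), $\mathbb E|Z\setminus C_\rho|\ge0.15\mu$. Comparing with Lemma 5 and dividing by $L^r$, we obtain
$$0.15\,\frac\delta L\le2\left(\frac{3200\,r^7h^2}{\delta L}\right)^{r/2}.$$
Thus $h^2=\Omega(\delta^{1+2/r}L^{1-2/r})$, with a constant depending only on $r$. Substituting $h=2nt$ proves the theorem. □

#### 6.2.4 Stable Laws and General Laws

**Proof of Theorem 2.** Fix $r$ with $3\le r\le d$. Form $r$ groups of $\lfloor d/r\rfloor$ coordinates, and set any remaining coordinates to zero. Concatenating the binary digits within each group identifies this part of the array with $[0,L)^r$, where $L=2^n=N^{\lfloor d/r\rfloor}$. A dyadic interval in a concatenated coordinate is a box in the original coordinates. Every test box is therefore a legal query.

Take $U=A(nL)^{1/p}$ for a large constant $A\ge5$. By Section 4.1, $rnLQ(U)\le10^{-4}$ and $\delta=\Theta(1/n)$. The right side of (3) is then $\Theta(1/\log^2N)$.

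For a $(c/\log^2N)$-accurate generator with $c$ small, (3) holds with $\mathcal E$ the whole space. For a faithful generator, it holds with $\mathcal E$ the event that all errors are at most 1. In both cases Theorem 6 gives
$$t=\Omega\big(L^{1/2-1/r}/n^{3/2+1/r}\big),$$
which implies the stated bound. □

**Proof of Theorem 3.** Choose $\kappa$ with
$$\max(0,\,q/2-1)<\kappa<\frac{d-2}{d+2}.$$
We claim that $G(U)\ge Q(U)^{1+\kappa}$ for arbitrarily large $U$.

Suppose not, and let $V(U)=U^2Q(U)=\int_0^U2vG(v)\,dv$. For almost all large $U$,
$$\frac{V'(U)}{V(U)}=\frac{2G(U)}{UQ(U)}\le\frac{2Q(U)^\kappa}{U}=o(1/U).$$
Integrating gives $V(U)=U^{o(1)}$. Hence $Q(U)=U^{-2+o(1)}$ and $G(U)\le U^{-2-2\kappa+o(1)}$. Since $q<2+2\kappa$, the $q$th moment is finite. This contradiction proves the claim.

For each large $U$ given by the claim, let $N=L=2^n$ be the largest power of two with $dnLQ(U)\le10^{-4}$. These values of $L$ are unbounded, and $Q(U)=\Theta(1/(nL))$. Thus $\delta\ge L^{-\kappa-o(1)}$. A faithful generator satisfies (3) once $U\ge5$. Theorem 6 with $r=d$ gives
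$$t\ge N^{\,1/2-1/d-\kappa(1/2+1/d)-o(1)},$$
and the exponent is positive by the choice of $\kappa$. □

#### 6.2.5 Details and Discussion

Full independence over a huge domain may seem more than an application needs. However, the proof uses only the test boxes in one subcube, so the obstruction is visible to an observer who asks few queries.

**Corollary 7.** *Fix $d\ge3$ and a nondegenerate non-Gaussian stable law, and let $2\le k\le N^2$. Suppose that, for any $k$ boxes, the answers of a stateless generator can be coupled with the true sums so that all $k$ errors are at most 1 with probability at least $1/2$. Then $t=\Omega(k^{1/12}/\log^3k)$.*

**Proof.** We may assume that $k$ is large. Take the largest $L=2^n$ with $3nL^2\le k$. A three-dimensional subcube of side $L$ has at most $k$ test boxes. Apply Theorem 6 to it with $r=3$ and with $U$ as in the proof of Theorem 2. This gives $t=\Omega(L^{1/6}/n^2)$, and $L=\Theta(\sqrt{k/\log k})$. □

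A generator with polylogarithmically many probes is therefore exposed, to a computationally unbounded observer, by polylogarithmically many queries. This closes the usual route to pseudorandom objects [9]. That route first builds a statistically indistinguishable implementation from a random function, and then replaces the function by a pseudorandom one.

In Theorem 6 the law may depend on $L$. Taking $U=1/2$ and a Poisson law of rate $10^{-4}/(3nL)$ shows that, for $d\ge3$, the Poisson result stated in [14] cannot hold uniformly in the rate.

Our bounds do not cover algorithms that keep state between queries, or tables filled by preprocessing. They do not exclude $k$-wise independent generators whose time is polynomial in $k$ and $\log N$. They also say nothing about fixed light-tailed laws.

## 7 Conclusions

We determined the dimensions in which stateless generators can sum symmetric non-Gaussian stable variables at inverse-polylogarithmic accuracy. The cost is polylogarithmic on the line and in the plane, and polynomial from three dimensions on. Among the stable laws, only the Gaussian escapes the lower bound.

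Several quantitative questions remain. In three dimensions, the optimal exponent of $N$ lies between $1/6$ and $1$. In the plane, our running time is polynomial in $1/\epsilon$, and we have not shown that it can be made polynomial in $\log(1/\epsilon)$. We also do not know whether the moment threshold $4d/(d+2)$ is sharp. Lemmas 4 and 5 make no use of sums, so they may apply to other random objects whose elements must be found from several directions.
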